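# Complexity of Finding Stationary Points of Regularized Nonconvex Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small first-order methods can make the gradient of an indefinite quadratic function regularized by a power $p>2$ of the Euclidean norm. For convex quadratics and $p=3$, the lower bound of Berg Thomsen and Doikov is of order $N^{-4}$ after $N$ matrix–vector products. We show that this order is optimal while the negative curvature is at most $N^{-2}$ times the smoothness constant, and we prove sharp lower bounds beyond this threshold. For fixed positive curvature bounds, the optimal deterministic rate is $N^{-1}$ in dimension $d\ge 2N+3$. The optimal randomized rate is $\min\{N^{-1},N^{-2}\ln d\}$ in dimension $d\ge(5N+10)^5$. For $N$ above a constant depending on $p$, the bounds are tight in all parameters up to factors depending only on $p$. They are attained by a Krylov subspace method whose output is no worse than the origin in function value. The standard Lanczos method, started from the linear term, cannot guarantee a rate better than $N^{-1/2}$.

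## 1 Introduction

We study the problem

$$
\min_{x\in\mathbb R^d}\Big[f(x):=\tfrac12\langle Ax,x\rangle-\langle b,x\rangle+\tfrac sp\|x\|^p\Big],
\qquad -\gamma I\preceq A\preceq LI, \tag{1}
$$

where $A$ is symmetric, $b\in\mathbb R^d$ is arbitrary, $p>2$, $s>0$ and $0\le\gamma\le L$. For $p=3$, this is the subproblem of the cubically regularized Newton method [18, 6].

Berg Thomsen and Doikov [1] settled the convex case $\gamma=0$. They proved that the best functional residual after $N$ first-order steps is of order $(L/(s^{2/p}N^2))^{p/(p-2)}$. By uniform convexity, their result also bounds the gradient norm from below. For $p=3$, that bound is of order $L^2/(sN^4)$.

When the Newton method is applied to a nonconvex function, $A$ can be indefinite. A deterministic method then cannot approach the global minimum of (1) uniformly over the class, since the lowest eigenvector can be hidden from it. However, the outer method only needs a point that decreases the model and has a small model gradient [2]. We ask what such a point costs.

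A *method* receives $b$ and the parameters of the class. It computes $N$ products $Av$ at adaptively chosen vectors $v$, and returns a point $x_N$. Up to one call at the origin, this is equivalent to using the oracle $\{f,\nabla f\}$. We make no span assumption and count only products, in exact arithmetic. Define

$$
G_{\rm det}(N):=\inf\,\sup_f\|\nabla f(x_N)\|,
\qquad
G_{\rm ran}(N):=\inf\,\sup_f\mathbb E\|\nabla f(x_N)\|,
$$

where $f$ ranges over the class (1), and the infima are over deterministic and randomized methods, respectively.

**Contributions.** Our main result is the following.

**Theorem 1.** *Let $p>2$, $N\ge N_0(p)$ and $L/N^2\le\gamma\le L$. Put $r:=(\gamma/s)^{1/(p-2)}$. Up to factors depending only on $p$,*

$$
G_{\rm det}(N)\asymp r\,\frac{\sqrt{\gamma L}}{N}
\qquad\text{if } d\ge 2N+3, \tag{2}
$$

$$
G_{\rm ran}(N)\asymp r\,\min\Big\{\frac{\sqrt{\gamma L}}{N},\ \frac{L\ln d}{N^2}\Big\}
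\qquad\text{if } d\ge(5N+10)^5. \tag{3}
$$

*The upper bounds hold for every $d\ge2$, at points with $f(x_N)\le f(0)$.*

We draw attention to four aspects of our results.

(i) The convex rate survives only while $\gamma\lesssim L/N^2$. For $p=3$, $N\ge N_0$, $d\ge2N+3$ and every $\gamma\in[0,L]$, Corollary 9 gives

$$
G_{\rm det}(N)\asymp\frac{L^2}{sN^4}+\frac{\gamma^{3/2}L^{1/2}}{sN}.
$$

(ii) For fixed $\gamma>0$ and dimension polynomial in $N$, randomization gives a nearly quadratic speed-up. This advantage disappears once $d\ge(5N+10)^5$ and $\ln d\gtrsim N\sqrt{\gamma/L}$.

(iii) The dimension enters (3) through $\ln d$, whereas the known bounds for the functional residual contain $\ln^2d$.

(iv) The Lanczos method, which minimizes $f$ over the Krylov subspaces of $b$, is suboptimal. On our instance, each of its first $N$ gradients has norm $\gtrsim r\sqrt{\gamma L/N}$ (Theorem 7).

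**Related work.** Lower bounds for convex regularized problems appear in [11, 1]. Carmon and Duchi [3, 4] analyzed the functional residual of nonconvex cubic and trust-region subproblems. Their deterministic guarantees depend on the component of $b$ along the lowest eigenvector, or on the conditioning at the solution. Their randomized guarantee is of order $L\|x_\star\|^2N^{-2}\ln^2d$. Gould and Simoncini [13] bounded the gradients of the Lanczos method [12, 6] in terms of the condition number of the shifted matrix. That number is unbounded on the class (1).

For general functions with Lipschitz gradient and Hessian, the accelerated rate in the gradient norm is $N^{-4/7}$ [5, 16], and it was recently shown to be optimal [21]. By (2), cubically regularized quadratics are strictly easier.

The closest precedent for our deterministic results concerns a different problem. Kuczyński [14] showed that the best worst-case residual of an approximate eigenpair in a Krylov subspace is of order $1/N$, and that minimizing the residual can substantially outperform the Lanczos algorithm. Chou [8] extended such bounds beyond Krylov information. In (1), the shift is tied to $\|x\|$ and a linear term is present. Therefore, a lower bound must exclude approximate stationary points of every norm, and an upper bound cannot use an arbitrary eigenpair.

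Our hard matrix is Nesterov's tridiagonal matrix [17] with a linear ramp added to its diagonal. We analyze it by a discrete version of the positive commutator method from scattering theory [19]. The reduction of randomized methods to block Krylov subspaces is due to Chewi et al. [7]; see also [10]. We include a short proof of the version that we need. Logarithmic dimension dependence in randomized lower bounds for extreme eigenvalues was established in [20].

**Notation.** The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors depending only on $p$. We write $\mathcal E_k(v):=\operatorname{span}\{v,Av,\dots,A^{k-1}v\}$ and $\lambda_1:=\lambda_{\min}(A)$. The Chebyshev polynomial of degree $m$ is $T_m$, and $e_1,e_2,\dots$ is the standard basis. We abbreviate $A+\lambda I$ to $A+\lambda$, and set $R(\lambda):=(\lambda/s)^{1/(p-2)}$. Thus $r=R(\gamma)$, and

$$
\nabla f(x)=(A+\lambda)x-b\qquad\text{whenever }\|x\|=R(\lambda). \tag{4}
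$$

Unless stated otherwise, $L/N^2\le\gamma\le L$.

## 2 Convergence of a Minimal Gradient Method

Consider the method

$$
x_N\in\operatorname{Argmin}\big\{\|\nabla f(x)\|:\ x\in\mathcal E,\ f(x)\le0\big\}. \tag{5}
$$

Its deterministic version uses $\mathcal E:=\mathcal E_N(b)$. Its randomized version uses $\mathcal E:=\mathcal E_{\lfloor N/2\rfloor}(b)+\mathcal E_{\lfloor N/2\rfloor}(\xi)$ with a standard Gaussian vector $\xi$, which is the joint subspace of [3]. In both cases, $N$ products determine $f$ and $\nabla f$ on $\mathcal E$. The feasible set is compact and contains the origin. The method needs neither $L$ nor $\gamma$.

We may assume that $b\ne0$. Let $m$ be the largest odd integer not exceeding $N/12$, and let $j:=\lceil2+2/(p-2)\rceil$. Choose $N_0(p)$ so that $m\ge\max\{11,2j,N/24\}$ for all $N\ge N_0(p)$.

Put $S:=\mathcal E_{3m}(b)$ in the deterministic case, and $S:=\mathcal E_{3m}(b)+\mathcal E_{3m}(\xi)$ in the randomized case. Then $q(A)S\subseteq\mathcal E$ for all polynomials $q$ of degree at most $3m$. Define

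$$
\rho:=\min_{y\in S,\ \|y\|=1}\langle Ay,y\rangle,
\qquad
\Delta:=\max\big\{0,\ \min\{\rho,0\}-\lambda_1\big\}\le\gamma .
$$

The number $\Delta$ measures the negative curvature that $S$ has missed. Finally, let

$$
\ell:=4L,\qquad\omega:=\max\{100/m^2,\ \Delta/(2L)\}\le1 .
$$

### 2.1 Polynomial Estimates

We first construct a polynomial concentrated near zero.

**Lemma 2.** *There are $\eta\in(0,2\sqrt\omega/m]$ and a polynomial $P$ of degree $m-1$ such that*

$$
P(0)=1,\qquad |zP(z)|\le\eta\ \text{ on }[-\omega,1],\qquad P(z)\ge\tfrac13\ \text{ on }[0,\eta/2].
$$

*Proof.* Let $\varphi_0$ be the smallest zero of $\cos m\varphi$ in $[2\arctan\sqrt\omega,\pi/2]$. It exists because $m$ is odd. Consecutive zeros are $\pi/m$ apart, so

$$
\sqrt\omega\le\tan(\varphi_0/2)\le\sqrt\omega+\pi/m\le2\sqrt\omega .
$$

For $\varphi\in[0,\pi]$, set

$$
z=\frac{\cos\varphi_0-\cos\varphi}{1+\cos\varphi_0},
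\qquad \eta:=\frac{\tan(\varphi_0/2)}m,
\qquad P(z):=\frac{\eta\sin m(\varphi-\varphi_0)}{z}.
$$

The variable $z$ ranges over $[-\tan^2(\varphi_0/2),1]\supseteq[-\omega,1]$. The function $\sin m(\varphi-\varphi_0)=\pm T_m(\cos\varphi)$ is a polynomial of degree $m$ in $z$. It vanishes at $z=0$ with derivative $1/\eta$. This proves the first two claims.

Let $\varphi=\varphi_0+\psi$ with $0\le\psi\le1/m$. Since $1/m\le\varphi_0\le\pi/2$, we have $\frac12\le\sin\varphi/\sin\varphi_0\le2$. Integration gives $m\psi\eta/2\le z\le2m\psi\eta$. Hence these angles cover $z\in[0,\eta/2]$, and $P(z)\ge\sin(m\psi)/(2m\psi)\ge1/3$ there. ∎

Put $\delta:=\eta\ell$. Since $\eta\le\omega/5$, we have

$$
\delta\le L,\qquad\Delta+\delta\le\omega\ell,\qquad
\delta\lesssim\frac L{N^2}+\frac{\sqrt{\Delta L}}N\lesssim\gamma. \tag{6}
$$

The next lemma converts a direction of negative curvature into an approximate eigenvector. Its residual can be much smaller than $\Delta$. This is the reason for the single logarithm in (3).

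**Lemma 3.** *If $\rho<0$, there are $\theta\in[\lambda_1-\delta,\rho+\delta]$ and a unit vector $y\in\mathcal E$ with $\|(A-\theta)y\|\le55\delta$.*

*Proof.* Let $y_0\in S$ be a unit vector attaining $\rho$, and let $\nu$ be its spectral measure with respect to $A$. This is a probability measure with mean $\rho$. Put $\theta_0:=\rho+\delta$. Then

$$
H:=\int(\theta_0-t)_+\,d\nu(t)\ge\delta .
$$

For $\theta\in[\lambda_1-\delta,\theta_0]$, define $y_\theta:=P((A-\theta)/\ell)^3y_0\in\mathcal E$. By (6), the spectrum of $(A-\theta)/\ell$ lies in $[-\omega,1]$. Integrating over this range of $\theta$, set

$$
I_0:=\int(\theta_0-\theta)\|y_\theta\|^2d\theta,
\qquad
I_1:=\int(\theta_0-\theta)\|(A-\theta)y_\theta\|^2d\theta .
$$

For each eigenvalue $t\le\theta_0$, keep only $\theta\in[t-\delta/2,t]$ in $I_0$. This gives $I_0\ge3^{-6}\delta H/2>0$.

In $I_1$, the pairs with $|t-\theta|\le\delta$ contribute at most $\delta^2I_0$. For the other pairs, we use $(t-\theta)^2P((t-\theta)/\ell)^6\le\delta^6(t-\theta)^{-4}$. Hence

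$$
\begin{aligned}
I_1&\le\delta^2I_0+\int\!\!\int_{|z|>\delta}\big((\theta_0-t)_++|z|\big)\frac{\delta^6}{z^4}\,dz\,d\nu(t)\\
&=\delta^2I_0+\tfrac23\delta^3H+\delta^4
\le(1+4\cdot3^6)\,\delta^2I_0<55^2\delta^2I_0 .
\end{aligned}
$$

Thus $\|(A-\theta)y_\theta\|<55\delta\|y_\theta\|$ for some $\theta$, and we normalize this vector. ∎

We also need approximate solutions of $(A+\lambda)x=b$ that vary continuously with $\lambda$, even when $A+\lambda$ is indefinite.

**Lemma 4.** *For $\lambda\ge\max\{0,-\rho-\delta\}$, there are vectors $a_\lambda,v_\lambda\in S$ and numbers $\delta_\lambda>0$, all continuous in $\lambda$, such that $(A+\lambda)a_\lambda=b-v_\lambda$ and:*

*(a) $\delta_\lambda\le C_1\delta$ and $\delta_\lambda R(\lambda)\le C_1\delta r$, where $C_1$ depends only on $p$;*

*(b) $\|(A+\lambda)v_\lambda\|\le2\delta_\lambda\|v_\lambda\|+2\delta_\lambda^2\|a_\lambda\|$;*

*(c) $a_\lambda\to0$ and $v_\lambda/\delta_\lambda\to0$ as $\lambda\to\infty$;*

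*(d) if $\lambda+\rho\ge\delta_\lambda$, then $\frac12\langle(A+\lambda)a_\lambda,a_\lambda\rangle-\langle b,a_\lambda\rangle\le0$.*

*Proof.* The map $\sigma(t):=1-2(t+\gamma)/(L+\gamma)$ sends $[-\gamma,L]$ onto $[-1,1]$. Since $\sigma(-\lambda)\ge0$, we have $\tau_\lambda:=2+T_m(\sigma(-\lambda))\ge1$. Define

$$
u_\lambda(t):=P\Big(\frac{t+\lambda}{\ell+\lambda}\Big)^2\,\frac{2+T_m(\sigma(t))}{\tau_\lambda},
\qquad
q_\lambda(t):=\frac{1-u_\lambda(t)}{t+\lambda},
\qquad
\delta_\lambda:=\eta(\ell+\lambda)\sqrt{3/\tau_\lambda}.
$$

As $u_\lambda(-\lambda)=1$, both $u_\lambda$ and $q_\lambda$ are polynomials of degree less than $3m$. Set $a_\lambda:=q_\lambda(A)b$ and $v_\lambda:=u_\lambda(A)b$.

For $t\in[\lambda_1,L]$, we have $t+\lambda\ge-\Delta-\delta\ge-\omega\ell$. Therefore, Lemma 2 gives

$$
(t+\lambda)^2|u_\lambda(t)|\le\delta_\lambda^2,\qquad t\in[\lambda_1,L]. \tag{7}
$$

(a) The claim is immediate for $\lambda\le2\gamma$. For $\lambda\ge2\gamma$, we have $\sigma(-\lambda)\ge1+\lambda/(2L)$. The Taylor coefficients of $T_m$ at $1$ are nonnegative, and the $j$-th equals

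$$
\prod_{i=0}^{j-1}\frac{m^2-i^2}{(2i+1)(i+1)}\gtrsim m^{2j}.
$$

Hence $\tau_\lambda\gtrsim(m^2\lambda/L)^j\gtrsim(\lambda/\gamma)^j$. Since $\ell+\lambda\le\ell\lambda/\gamma$, we obtain

$$
\delta_\lambda\lesssim\delta(\lambda/\gamma)^{1-j/2}\le\delta r/R(\lambda)\le\delta .
$$

(b) If $|t+\lambda|\le2\delta_\lambda$, then $|(t+\lambda)u_\lambda|\le2\delta_\lambda|u_\lambda|$. Otherwise, (7) gives $|u_\lambda|\le1/4$, and so $|(t+\lambda)u_\lambda|\le\delta_\lambda^2/|t+\lambda|\le2\delta_\lambda^2|q_\lambda|$. Apply these bounds in an eigenbasis of $A$.

(c) This follows from (7), because $\delta_\lambda$ is bounded.

(d) Let $\hat A$ be the compression of $A$ to $S$. Then $a_\lambda=q_\lambda(\hat A)b$, and the spectrum of $\hat A$ lies in $[\rho,L]$. On this interval, $t+\lambda>0$, and $|u_\lambda|\le1$ by (7). The expression in (d) equals

$$
-\tfrac12\big\langle(I-u_\lambda(\hat A)^2)(\hat A+\lambda)^{-1}b,\,b\big\rangle\le0. \qquad∎
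$$

### 2.2 Rates of Convergence

**Theorem 5.** *For $N\ge N_0(p)$ and $d\ge2$, method (5) satisfies*

$$
\|\nabla f(x_N)\|\lesssim r\Big(\frac L{N^2}+\frac{\sqrt{\Delta L}}N\Big)\lesssim r\,\frac{\sqrt{\gamma L}}N. \tag{8}
$$

*Its randomized version also satisfies $\mathbb E\|\nabla f(x_N)\|\lesssim rLN^{-2}\ln d$.*

*Proof.* By (6), it suffices for (8) to find $x\in\mathcal E$ with $f(x)\le0$ and $\|\nabla f(x)\|\lesssim\delta r$. When $\|x\|=R(\lambda)$, equation (4) gives

$$
f(x)=\langle\nabla f(x),x\rangle-\tfrac12\langle(A+\lambda)x,x\rangle-\big(\tfrac12-\tfrac1p\big)\lambda R(\lambda)^2. \tag{9}
$$

Define $K$ by $(\frac12-\frac1p)K=5C_1+221$. If $\rho\le-(K+1)\delta$, take $\theta$ and $y$ from Lemma 3, and set $\lambda_0:=-\theta$. Otherwise, set $\lambda_0:=(2K+1)\delta$. In both cases,

$$
\lambda_0\ge K\delta,\qquad\lambda_0+\rho\ge-\delta,\qquad R(\lambda_0)\lesssim r .
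$$

For $\lambda\ge\lambda_0$, consider the continuous function

$$
M(\lambda):=\max_\pm\|a_\lambda\pm v_\lambda/\delta_\lambda\| .
$$

By the triangle inequality, $\|a_\lambda\|\le M(\lambda)$ and $\|v_\lambda\|\le\delta_\lambda M(\lambda)$.

*Case 1: $M(\lambda_0)\ge R(\lambda_0)$.* By Lemma 4(c), there is $\lambda\ge\lambda_0$ with $M(\lambda)=R(\lambda)=:R$. Take $x=a_\lambda\pm v_\lambda/\delta_\lambda$ with the sign for which $\|x\|=R$. By Lemma 4(a,b),

$$
\|\nabla f(x)\|=\|-v_\lambda\pm(A+\lambda)v_\lambda/\delta_\lambda\|\le5\delta_\lambda R\le5C_1\delta\min\{r,R\}.
$$

Since $x\in S$, we have $\langle(A+\lambda)x,x\rangle\ge-\delta R^2$. Hence (9) gives $f(x)\le0$.

In the remaining cases, $M(\lambda_0)<R(\lambda_0)=:R$. Write $a:=a_{\lambda_0}$ and $v:=v_{\lambda_0}$, so that $\|a\|<R$ and $\|v\|\le C_1\delta R$.

*Case 2: $\rho\le-(K+1)\delta$.* Choose $x=a+\alpha y$ with $\|x\|=R$. Then $|\alpha|\le2R$, and

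$$
\|\nabla f(x)\|=\|-v+\alpha(A+\lambda_0)y\|\le(C_1+110)\delta R .
$$

Moreover,

$$
\langle(A+\lambda_0)x,x\rangle=\langle(A+\lambda_0)a,a\rangle+\alpha\langle(A+\lambda_0)y,a+x\rangle\ge-221\,\delta R^2 .
$$

Again, (9) gives $f(x)\le0$.

*Case 3: $\rho>-(K+1)\delta$.* Take $x=a$. Since $s\|a\|^{p-2}\le\lambda_0$,

$$
\|\nabla f(a)\|\le\|v\|+\lambda_0R\lesssim\delta r,
\qquad
f(a)\le\tfrac12\langle(A+\lambda_0)a,a\rangle-\langle b,a\rangle .
$$

The last expression is nonpositive by Lemma 4(d), because $\lambda_0+\rho\ge K\delta\ge\delta_{\lambda_0}$. This proves (8).

For the randomized version, we use a result of Kuczyński and Woźniakowski [15, Theorem 4.2]. Let $Q$ be a positive definite $d\times d$ matrix, let $\xi$ have a uniformly random direction, and let $\varepsilon\in(0,1)$. Then the largest Rayleigh quotient of $Q$ on $\operatorname{span}\{\xi,\dots,Q^{k-1}\xi\}$ is below $(1-\varepsilon)\lambda_{\max}(Q)$ with probability at most $1.648\sqrt d\,e^{-(2k-1)\sqrt\varepsilon}$.

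Taking $Q=2LI-A$ and $k=3m$, we obtain

$$
\mathbb P(\Delta>3L\varepsilon)\le1.648\sqrt d\,e^{-(6m-1)\sqrt\varepsilon}.
$$

Integrating this tail gives $\mathbb E\sqrt\Delta\lesssim\sqrt L\,\ln d/N$. It remains to substitute this into (8). ∎

## 3 Lower Bound for the Lanczos Method

All our lower bounds use one family of matrices. Let $n:=N+2$, and fix

$$
\frac1{16n^2}\le w\le\frac{\gamma}{16L}. \tag{10}
$$

Let $J$ be the symmetric tridiagonal $n\times n$ matrix with

$$
J_{kk}=2+w\Big(1-\frac kn\Big),\qquad J_{k,k+1}=-1 .
$$

Its spectrum lies in $[0,4+w]$. Define

$$
B:=\frac L5\Big(J-\frac\gamma{4L}I\Big),
\qquad r_0:=R(\gamma/40)\asymp r,
\qquad\bar\beta:=\frac{r_0}{\sqrt{40n}} .
$$

Then $-\gamma I\preceq B\preceq LI$. For a point $x$, put $E(x):=\frac\gamma{4L}-\frac{5s}L\|x\|^{p-2}$. We have

$$
B+s\|x\|^{p-2}=\tfrac L5\big(J-E(x)\big),
\qquad E(x)\le\tfrac14,
\qquad E(x)\ge2w\ \text{ if }\|x\|\le r_0. \tag{11}
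$$

The next lemma is the key step. Its first inequality will exclude approximate stationary points of large norm, and its second will exclude those of small norm.

**Lemma 6.** *Let $y\in\mathbb R^n$ with $y_n=0$, let $\beta\in\mathbb R$ and $E\le1/4$, and put $g:=(J-E)y-\beta e_1$. Then, with $W:=32n^2/w$,*

$$
\|y\|^2\le9n\beta^2+W\|g\|^2, \tag{12}
$$

$$
n\beta^2\le W\|g\|^2\qquad\text{if }E\ge2w. \tag{13}
$$

*Suppose in addition that, for some $1\le i<n$, the vector $y$ is supported on the first $i$ coordinates and $g$ vanishes on them. Then both inequalities hold with $W:=4n/w$.*

*Proof.* Extend $y$ by $y_0:=\beta$ and $y_{n+1}:=0$, and put $E_k:=E-w+wk/n$. Then

$$
g_k=-y_{k-1}+(2-E_k)y_k-y_{k+1},\qquad1\le k\le n .
$$

*Suppose that $E\ge-w$.* Define $h_k:=(y_{k+1}-y_k)^2+E_ky_ky_{k+1}$ for $0\le k\le n$. Expanding both sides shows that

$$
g_k(y_{k+1}-y_{k-1})=h_{k-1}-h_k+\frac wn\,y_{k-1}y_k .
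$$

Multiply by $3n+k$ and sum over $k$. Since $h_n=0$, we obtain

$$
\sum_{k=1}^n(3n+k)g_k(y_{k+1}-y_{k-1})
=3nh_0+\sum_{k=0}^{n-1}\Big[(y_{k+1}-y_k)^2+c_ky_ky_{k+1}\Big], \tag{14}
$$

where $c_k:=E+2w+w(2k+1)/n\in[w,\frac12]$.

Let $Z^2:=\sum_{k=0}^{n-1}(y_{k+1}-y_k)^2$. Using $2y_ky_{k+1}=y_k^2+y_{k+1}^2-(y_{k+1}-y_k)^2$, we see that the right side of (14) is at least

$$
3nh_0+\tfrac34Z^2+w\|y\|^2 .
$$

The left side is at most $8n\|g\|Z\le\frac34Z^2+22n^2\|g\|^2$. Under the additional assumption, $g=-y_ie_{i+1}$, and the left side equals $(3n+i+1)\|g\|^2\le4n\|g\|^2$. Thus, with the respective value of $W$,

$$
w\|y\|^2+3nh_0\le wW\|g\|^2. \tag{15}
$$

Minimizing $h_0$ over $y_1$ gives $h_0\ge\beta^2(E_0-E_0^2/4)$. Since $-2w\le E_0\le1/4$, we have $h_0\ge-3w\beta^2$, and (12) follows from (15). If $E\ge2w$, then $E_0\ge w$ and $h_0\ge w\beta^2/3$, which gives (13).

*Suppose that $E<-w$.* Only (12) needs proof. Now $2-E_k>2$ for all $k$. Hence a solution of the homogeneous recurrence on an interval of indices attains its largest absolute value at an endpoint.

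In particular, all entries of $(J-E)^{-1}e_1$ lie in $[-1,1]$. Since $J-E\succeq wI$, we get $\|y\|\le\sqrt n\,|\beta|+\|g\|/w$. This implies (12), because $2/w^2\le32n^2/w$ by (10). Under the additional assumption, the same maximum principle applies to $y_0,\dots,y_{i+1}$ and gives $\|y\|^2\le n\beta^2$. ∎

The $k$-th iterate of the Lanczos method is a global minimizer of $f$ on $\mathcal E_k(b)$. Our bound covers every stationary point of this restriction.

**Theorem 7.** *Let $N\ge1$, $L/N^2\le\gamma\le L$ and $d\ge N+2$. There is a function of the form (1) such that, for all $1\le k\le N$, every stationary point $x$ of its restriction to $\mathcal E_k(b)$ satisfies*

$$
\|\nabla f(x)\|\gtrsim r\sqrt{\gamma L/N}.
$$

*Proof.* Take $w=\gamma/(16L)$, $A=B\oplus LI$ and $b=\frac L5\bar\beta e_1$. Then $\mathcal E_k(b)=\operatorname{span}\{e_1,\dots,e_k\}$. By (11), $\nabla f(x)=\frac L5g$, where $g=(J-E(x))x-\bar\beta e_1$. The first $k$ coordinates of $g$ vanish, so Lemma 6 applies with $W=4n/w$.

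If $\|x\|\le r_0$, then (13) gives $W\|g\|^2\ge r_0^2/40$. If $\|x\|>r_0$, then (12) gives $W\|g\|^2\ge31r_0^2/40$. In both cases, $\|g\|\ge r_0\sqrt{w/(160n)}$. ∎

## 4 Lower Bounds for Arbitrary First-Order Methods

Throughout this section, $W=32n^2/w$.

### 4.1 Deterministic Methods

We combine Lemma 6 with the classical resisting rotation.

**Theorem 8.** *Let $N\ge1$, $L/N^2\le\gamma\le L$ and $d\ge2N+3$. For every deterministic method using $N$ products, there is a function of the form (1) with*

$$
\|\nabla f(x_N)\|\ge\Big(\frac\gamma{40s}\Big)^{\frac1{p-2}}\,\frac{\sqrt{\gamma L}}{720(N+2)} .
$$

*Proof.* Take $w=\gamma/(16L)$. We construct a matrix $U=[u_1,\dots,u_n]$ with orthonormal columns, and set

$$
A:=LI+U(B-LI)U^\top,\qquad b:=\tfrac L5\bar\beta u_1 .
$$

Fix $u_1$ arbitrarily. Let $v_1,\dots,v_N$ be the queries, and let $v_{N+1}:=x_N$. Once $v_k$ is announced, choose $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and to $v_1,\dots,v_k$. This is possible because $d\ge2N+3$.

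All later columns are also orthogonal to $v_k$, and $B$ is tridiagonal. Hence $Av_k$ is determined by $v_k$ and $u_1,\dots,u_{k+1}$, so the construction is consistent.

Write $x:=x_N=Uy+z$ with $U^\top z=0$. Then $y_n=0$, and

$$
\nabla f(x)=\tfrac L5Ug+(L+s\|x\|^{p-2})z,
\qquad g:=(J-E(x))y-\bar\beta e_1 .
$$

Thus $G:=\frac5L\|\nabla f(x)\|$ satisfies $G^2\ge\|g\|^2+\|z\|^2$.

If $\|x\|\le r_0$, then (11) and (13) give $WG^2\ge r_0^2/40$. Otherwise, (12) and $W\ge1$ give

$$
r_0^2<\|y\|^2+\|z\|^2\le\tfrac9{40}r_0^2+WG^2 .
$$

In both cases, $G\ge r_0/\sqrt{40W}$, which implies the claim. ∎

Theorems 5 and 8 prove (2). Together with [1], they cover all values of $\gamma$.

**Corollary 9.** *Let $0\le\gamma\le L$, $N\ge N_0(p)$ and $d\ge2N+3$. With $\bar\gamma:=\max\{\gamma,L/N^2\}$,*

$$
G_{\rm det}(N)\asymp R(\bar\gamma)\,\frac{\sqrt{\bar\gamma L}}N .
$$

*Proof.* Only the case $\gamma<L/N^2$ remains. The upper bound is Theorem 5, applied with $\bar\gamma$.

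For the lower bound, we use the main theorem of [1]. For any deterministic first-order method making $k\le(d-1)/2$ steps, it provides an instance with $0\preceq A\preceq LI$ and functional residual $\gtrsim(L/(s^{2/p}k^2))^{p/(p-2)}$. For $k=N+1$, this is of order $sR(\bar\gamma)^p$.

On convex instances, uniform convexity gives $f(x)-\min f\lesssim s^{-1/(p-1)}\|\nabla f(x)\|^{p/(p-1)}$. Hence $\|\nabla f(x_N)\|\gtrsim sR(\bar\gamma)^{p-1}=R(\bar\gamma)\sqrt{\bar\gamma L}/N$. ∎

**Remark 10.** In Theorem 8, $\|b\|$ decreases with $N$, but this is not essential. For $d\ge2N+4$, reserve a unit vector $u_0$ orthogonal to all columns of $U$, and add $L\tau u_0$ to $b$, where $0\le\tau\le r_0/2$. Then $\|z\|^2\le2\tau^2+G^2-\|g\|^2$. In the case $\|x\|>r_0$, we now obtain $r_0^2<\frac{29}{40}r_0^2+WG^2$, and the conclusion is unchanged. Thus the bound holds even when $\|b\|=Lr_0/2$ is fixed independently of $N$.

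### 4.2 Trajectories of Randomized Methods

A random query would immediately expose the lowest eigenvectors of the preceding instance. To prevent this, we will repeat each eigenvalue of $B$ in proportion to its weight in $e_1$. Every random vector then has approximately the same spectral measure as $b$.

We first show that these weights are not too small. Let $t_1,\dots,t_n$ be the eigenvalues of $B$, and let $\pi_l$ be the squared first coordinate of the corresponding unit eigenvector. For every polynomial $q$,

$$
\|q(B)e_1\|^2=\sum_{l=1}^n\pi_l\,q(t_l)^2. \tag{16}
$$

**Lemma 11.** *For every $l$, we have $\pi_l\ge n^{-3}e^{-2n\sqrt w}$.*

*Proof.* Let $Jy=\tau y$, normalized by $y_1=1$, and put $y_0:=0$. With $a:=\max\{2-\tau,-2\}\in[-2,2]$, the eigenvalue equation reads

$$
y_{k+1}+y_{k-1}=(a+\epsilon_k)y_k,\qquad|\epsilon_k|\le w .
$$

Let $\phi$ solve $\phi_{k+1}+\phi_{k-1}=a\phi_k$ with $\phi_0=0$ and $\phi_1=1$. Then $|\phi_k|\le k$, and

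$$
y_k=\phi_k+\sum_{i=1}^{k-1}\phi_{k-i}\,\epsilon_iy_i .
$$

By induction, $|y_k|$ is at most the solution corresponding to $a=2$ and $\epsilon_k\equiv w$. That solution is $\sinh(k\vartheta)/\sinh\vartheta\le ke^{k\vartheta}$, where $2\cosh\vartheta=2+w$, so $\vartheta\le\sqrt w$. Hence $1/\pi_l=\|y\|^2\le n^3e^{2n\sqrt w}$. ∎

Next, we state the version of the reduction from [7] that we need.

**Lemma 12.** *Let $d\ge2N+3$, let $D$ be a fixed symmetric matrix, and fix $b\ne0$. Run a deterministic method with $N$ products on $A=U^\top DU$, where $U$ is a Haar orthogonal matrix. On an enlarged probability space, there are independent standard Gaussian vectors $\xi_0,\dots,\xi_{N+1}$ such that, almost surely,*

$$
Ub=\|b\|\frac{\xi_0}{\|\xi_0\|},
\qquad
Ux_N\in\operatorname{span}\{D^k\xi_i:\ 0\le k\le N,\ 0\le i\le N+1\}.
$$

*Proof.* We reveal $U$ on a growing subspace $V$, initially $\{0\}$. Conditionally on everything revealed, the restriction of $U$ to $V^\perp$ is a uniformly random isometry onto $(UV)^\perp$. By invariance of the Haar measure, this property is preserved when we reveal the image or the preimage of an already determined vector.

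Process the vectors $v_0:=b$, the queries $v_1,\dots,v_N$, and $v_{N+1}:=x_N$ in order. At step $i$, use the revealed information to choose a unit vector $e\perp V$ with $v_i\in V+\mathbb Re$. For $i=0$, take $e=b/\|b\|$. Reveal $Ue$, which is conditionally uniform on the unit sphere of $(UV)^\perp$, and set

$$
\xi_i:=\chi_i\,Ue+\zeta_i .
$$

Here $\zeta_i$ is a fresh standard Gaussian vector in $UV$, and $\chi_i$ is a fresh chi variable with $d-\dim V$ degrees of freedom. Then $\xi_i$ is standard Gaussian and independent of the past, and $Ue\in UV+\mathbb R\xi_i$.

Add $e$ to $V$. If $1\le i\le N$, also reveal the answer $Av_i$, which is the preimage of the known vector $DUv_i$, and add it to $V$. By induction, after step $i$ the space $UV$ lies in the span of the vectors $D^k\xi_{i'}$ with $i'\le i$ and $k\le\min\{i,N\}$. ∎

### 4.3 The Randomized Lower Bound

**Theorem 13.** *Let $N\ge1$, $L/N^2\le\gamma\le L$ and $d\ge(5N+10)^5$. For every randomized method using $N$ products, there is a function of the form (1) such that, with probability at least $1/2$,*

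$$
\|\nabla f(x_N)\|\gtrsim r\,\min\Big\{\frac{\sqrt{\gamma L}}N,\ \frac{L\ln d}{N^2}\Big\}.
$$

*Proof.* Define $w$ by

$$
\sqrt w:=\min\Big\{\sqrt{\frac\gamma{16L}},\ \frac{\ln d}{10n}\Big\}.
$$

This choice satisfies (10). Since $d\ge(5n)^5$, Lemma 11 gives $d\pi_l\ge d^{4/5}n^{-3}\ge625n$.

Choose integers $d_l$ with $|d_l-d\pi_l|\le1$ and $\sum_ld_l=d$. Let $D$ be diagonal, with eigenvalue $t_l$ repeated $d_l$ times. Take $A=U^\top DU$ with Haar $U$, and fix $b$ with $\|b\|=\frac L5\bar\beta$. By averaging over the random seed, it suffices to prove the bound for a deterministic method on this random instance.

Take the vectors $\xi_0,\dots,\xi_{n-1}$ from Lemma 12. Their projections onto the $l$-th eigenspace of $D$ form a $d_l\times n$ standard Gaussian matrix. By [9, Theorem II.13], all singular values of such a matrix lie within $\sqrt n+t$ of $\sqrt{d_l}$, except with probability at most $2e^{-t^2/2}$.

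Set $t=2\sqrt n$. With probability at least $1-2ne^{-2n}\ge1/2$, for every $l$ the squared singular values lie in $[d\pi_l/2,\,2d\pi_l]$. On this event, (16) shows that all polynomials $q_0,\dots,q_{n-1}$ satisfy

$$
\frac12\sum_i\|q_i(B)e_1\|^2
\le\frac1d\Big\|\sum_iq_i(D)\xi_i\Big\|^2
\le2\sum_i\|q_i(B)e_1\|^2. \tag{17}
$$

Let $x:=x_N$. By Lemma 12, $Ux=d^{-1/2}\sum_iq_i(D)\xi_i$ with $\deg q_i\le N=n-2$. Since $B$ is tridiagonal, each vector $y^{(i)}:=q_i(B)e_1$ has last coordinate zero. Put

$$
\beta_0:=\frac{\bar\beta\sqrt d}{\|\xi_0\|},
\qquad\beta_i:=0\quad(i\ge1),
\qquad g^{(i)}:=(J-E(x))y^{(i)}-\beta_ie_1 .
$$

By (17), $\bar\beta^2/2\le\beta_0^2\le2\bar\beta^2$. Moreover,

$$
U\nabla f(x)=\frac1{\sqrt d}\sum_i\Big[\big(D+s\|x\|^{p-2}\big)q_i(D)-\tfrac L5\beta_i\Big]\xi_i .
$$

Let $G:=\frac5L\|\nabla f(x)\|$. Applying (17) to $Ux$ and to $U\nabla f(x)$, we get

$$
\|x\|^2\le2\sum_i\|y^{(i)}\|^2,\qquad\sum_i\|g^{(i)}\|^2\le2G^2 .
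$$

If $\|x\|\le r_0$, then (13) for $i=0$ gives $r_0^2/80\le n\beta_0^2\le2WG^2$. Otherwise, summing (12) over $i$ gives

$$
r_0^2<\|x\|^2\le18n\beta_0^2+4WG^2\le\tfrac9{10}r_0^2+4WG^2 .
$$

In both cases, $G\ge r_0/\sqrt{160W}$. Hence $\|\nabla f(x)\|\gtrsim rL\sqrt w/n$, as claimed. ∎

Theorems 5 and 13 prove (3), which completes the proof of Theorem 1.

## 5 Discussion

The fast convex rate for regularized quadratics depends on the negative curvature being at most of order $L/N^2$. Beyond this level, a ramp on the diagonal of a tridiagonal matrix slows every deterministic method to the rate $N^{-1}$. A single random starting vector recovers all the speed that randomization can offer, up to a constant, in dimension $d\ge(5N+10)^5$.

Two questions remain open. First, we do not know the sharp randomized rate for $2N+3\le d<(5N+10)^5$, where we prove only the upper bound. Second, method (5) solves a nonconvex problem in at most $N$ variables. This requires no further products, but we have not studied its arithmetic cost or numerical stability.
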